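# Forbidding one cardinality can raise the extension complexity of an unsplittable arc set exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cardinality-indexed formulation of unsplittable network design sorts the loads of an arc into levels according to the number of commodities they contain. We show that its single-arc hull can be exponentially harder to describe exactly than that of the compact model. For fixed $0<\delta<1/2$ and large $L$, we construct an arc that can carry up to $L$ of $O(L^2)$ commodities, with demands of $O(L\log L)$ bits, whose compact hull has a linear extended formulation of size $O(L^3)$. Restricting the loads to any set of levels that contains some, but not all, of the levels between $\delta L$ and $(1-\delta)L$ raises the extension complexity to $2^{\Omega(L)}$. Deleting one such level is enough. The main step is an exponential lower bound for bipartite perfect matchings whose number of red edges differs from one prescribed value, a constant fraction of the matching size. This strengthens the theorem of Jia, Svensson and Yuan on exact and parity constraints. On a second family of arcs, exact per-level separation is NP-hard although separation over the compact hull takes polynomial time.

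**Keywords:** Network design; Unsplittable flows; Knapsack polytope; Extension complexity; Cardinality constraints

## 1 Introduction

Let $\mathcal K$ be a set of $n$ commodities that may use one arc of a network. Commodity $k$ has an integer demand $d_k\ge1$, and the arc has an integer capacity $u\ge\max_k d_k$. When flows are unsplittable, the *loads* of the arc form the knapsack set
$$X=\{x\in\{0,1\}^{\mathcal K}: d^\top x\le u\}.$$
The *level* of a load is its number of commodities, and the *cardinality* $L$ of the arc is the largest level. For $M\subseteq\{0,\dots,L\}$, let $X_M$ be the set of loads whose level lies in $M$, and write $X_\ell$ for $X_{\{\ell\}}$.

The compact model of fixed-charge network design has one installation variable $y$ per arc. Its arc set is $F=\{(0,0)\}\cup(X\times\{1\})$. Anjum, Desai and Murthy introduce a copy $(x_\ell,y_\ell)$ of the variables for every level $\ell\ge1$. Their arc set $S$ consists of the origin and the points in which one level has $y_\ell=1$ and $x_\ell\in X_\ell$, while all other variables vanish. Their Theorem 4 states that
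$$\operatorname{conv}(S)=\Big\{(x,y): y\ge0,\ \sum_\ell y_\ell\le1,\ x_\ell\in y_\ell\operatorname{conv}(X_\ell)\text{ for all }\ell\Big\}.$$
They also show that deleting the installed empty arc from $F$ adds one inequality to its hull, and that $\operatorname{conv}(S)$ projects onto the result (their Lemma 5 and Corollary 6). Their algorithm separates inequalities level by level, merges distant levels into ranges, and branches on the level variables.

These results suggest that the levels might always be added to an exact description of $\operatorname{conv}(F)$ at polynomial cost. This is true for descriptions by paths in a dynamic programming network, where a counter can be added to the state. We show that it fails in general, even if only one level variable is added. We measure size by the *extension complexity* $\operatorname{xc}(P)$, the least number of inequalities describing a polyhedron that maps affinely onto $P$. Equations are not counted.

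**Contributions.**

1. *The cost of indexing.* For $D$ above an absolute constant and $L>2D$, we construct an arc of cardinality $L$ and capacity $L\,2^{O(D\log D)}$ with $\operatorname{xc}(\operatorname{conv}F)=O(L+D^3)$. Every set $M$ containing some but not all of the levels $D,\dots,L-D$ has $\operatorname{xc}(\operatorname{conv}X_M)\ge2^{\Omega(D)}$ (Theorem 9). The bound passes to $\operatorname{conv}(S)$, to both branches on a level in this range, and to level windows that split the range (Corollary 10).

2. *Matchings with one forbidden count.* Join each of $m$ left nodes to each of $m$ right nodes by a red and a blue edge. The convex hull of the perfect matchings that do not have exactly $\lfloor m/2\rfloor$ red edges has extension complexity $2^{\Omega(m)}$. For every set of allowed red counts, we determine the logarithm of the extension complexity up to a factor $O(\log m)$ (Theorem 8).

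3. *Separation.* With demands written in binary, exact per-level separation is NP-hard on a family of arcs whose compact hulls have explicit extended formulations of polynomial size (Theorem 11).

Section 2 discusses earlier work. Section 3 gives upper bounds and builds arcs from totally unimodular systems. Section 4 proves the bound for matchings, Section 5 transfers it to arcs, and Section 6 concludes.

## 2 Literature review

Table 1 compares our results with the nearest earlier ones.

**Cardinality restrictions.** Complete linear descriptions under an arbitrary set of allowed cardinalities are known for the cube (see Grötschel, 2004) and for matroid polytopes (Maurras and Stephan, 2011). Angulo et al. (2015) show that deleting polynomially many vertices from a 0/1 polytope preserves polynomial extension complexity. A level may contain exponentially many vertices, so their result does not apply here.

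**Knapsack polytopes.** Pokutta and Van Vyve (2013) and Avis and Tiwary (2015) construct knapsack polytopes of superpolynomial extension complexity. Stronger bounds appear in arXiv:2612.35578. In these examples the unrestricted polytope is already hard, whereas we need it to be easy. We use the same classical encoding of equations as digits. We combine it with the decomposition of a lexicographic constraint by its first strict coordinate, an idea also used by Angulo et al. (2015).

**Closest work.** Jia et al. (2023) prove exponential lower bounds for bipartite perfect matchings with a prescribed number, or an odd number, of red edges. Together with our Lemma 2, their theorem already yields arcs on which *fixing* a level is expensive. It does not cover *deleting* a level, because their parity inequalities are invalid when only one count is forbidden (Example 1). To our knowledge, neither the bound for one forbidden count nor a superpolynomial gap between a knapsack polytope and its levels has appeared before.

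**Lower-bound methods.** Our proof follows the plan of Rothvoss (2017), which builds on Razborov (1992). From it we take the random partition into blocks, the comparison of small with large slacks, and the use of zero slacks to force an intersection property. The conditioning in Lemma 4 comes from Raz (1998) and Bar-Yossef et al. (2004); see also Braun and Pokutta (2015). In our setting the intersection property is too weak to finish the proof. Lemma 6 supplies the missing step by charging the remaining case to entries of slack one.

Table 1: Effect of restricting a count.

| Work | Unrestricted polytope | Restriction | Outcome |
|---|---|---|---|
| Maurras and Stephan (2011) | matroid | any set of cardinalities | complete description |
| Anjum et al. | any arc set | delete level 0 | one more inequality |
| Jia et al. (2023) | bipartite matching | exact or odd red count | exponential size |
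| Theorem 8 | bipartite matching | delete the red count $\lfloor m/2\rfloor$ | size $2^{\Omega(m)}$ |
| Theorem 9 | an arc set of size $O(L^3)$ | delete or fix a middle level | size $2^{\Omega(L)}$ |

## 3 Extended formulations of arc sets

We use three standard facts.

- **(F1)** Passing to a face or to an affine image does not increase extension complexity.
- **(F2)** The convex hull of nonempty polytopes $P_1,\dots,P_r$ has extension complexity at most $\sum_j(\operatorname{xc}(P_j)+1)$ (Balas, 1979).
- **(F3)** A matrix that lists the slacks of valid inequalities for $P$ at points of $P$ is a sum of at most $\operatorname{xc}(P)+1$ nonnegative rank-one matrices (Yannakakis, 1991).

### 3.1 When restricting the level is cheap

**Proposition 1.** *For every arc and every nonempty set $M$ of levels:*

*(i) $\operatorname{xc}(\operatorname{conv}X_M)\le(n+1)^L$ and $\operatorname{xc}(\operatorname{conv}X_M)=O(nLu)$;*

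*(ii) if $M$ contains all or none of the levels $D,\dots,L$, then $\operatorname{xc}(\operatorname{conv}X_M)\le(n+1)^D(\operatorname{xc}(\operatorname{conv}X)+1)$.*

*Proof.* (i) There are at most $(n+1)^L$ loads. The loads in $X_M$ also correspond to the source–sink paths of an acyclic network with states (commodity, count, total demand), and its unit-flow polytope is integral.

(ii) The set $X_M$ is a union of single loads of level below $D$ and, possibly, of all sets $\{x\in X:x_k=1\text{ for }k\in T\}$ with $|T|=D$. These are the vertex sets of at most $(n+1)^D$ faces of $\operatorname{conv}X$. Apply (F1) and (F2). □

A superpolynomial gap therefore requires unbounded cardinality, a superpolynomial capacity, and a restriction that acts beyond the lowest levels.

### 3.2 Arcs from totally unimodular systems

Let $W$ be a totally unimodular 0/1 matrix with $R$ rows, $N$ columns and no zero column. Let $b\in\{1,\dots,N\}^R$, and let $p\ge0$ be an integer. Define an arc with one *main* commodity per column and $p$ further commodities of unit demand. The main demands and the capacity are
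$$d_k=(p+1)\sum_{i=1}^R(N+1)^{R-i}W_{ik},\qquad u=p+(p+1)\sum_{i=1}^R(N+1)^{R-i}b_i. \tag{1}$$
Then $1\le d_k\le u$. Write $x'$ for the main part of a vector $x$.

**Lemma 2.** *The arc (1) satisfies $\operatorname{xc}(\operatorname{conv}F)=O(RN+p)$, and such a formulation can be written down in time polynomial in $R$, $N$ and $p$. The inequality $\sum_{k\le N}d_kx_k\le u-p$ is valid for $X$ and is tight exactly at the loads with $Wx'=b$.*

*Proof.* The main demands and $u-p$ are multiples of $p+1$, while the unit commodities weigh at most $p$ in total. Thus a binary vector is a load if and only if $\sum_{k\le N}d_kx_k\le u-p$. After division by $p+1$, the two sides have the digits $Wx'$ and $b$ in base $N+1$. The condition therefore says that $Wx'$ is lexicographically at most $b$, and equality means $Wx'=b$.

Consequently, the main parts of the loads are the integer points in the union of the polytopes
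$$Q_i=\{x'\in[0,1]^N:(Wx')_j=b_j\text{ for }j<i,\ (Wx')_i\le b_i-1\},\qquad 1\le i\le R,$$
and $Q_{R+1}=\{x'\in[0,1]^N:Wx'=b\}$. Each has at most $2N+1$ inequalities and is integral by total unimodularity. Hence
$$\operatorname{conv}X=\operatorname{conv}\Big(\bigcup_iQ_i\Big)\times[0,1]^p.$$
Apply the explicit construction behind (F2), first to the nonempty $Q_i$ and then to add the closed arc. □

## 4 Matchings with a forbidden number of red edges

Let $G_m$ have $m$ left and $m$ right nodes, with one red and one blue edge between every left and every right node. For $J\subseteq\{0,\dots,m\}$, let $P_m(J)$ be the convex hull of the perfect matchings whose number of red edges lies in $J$.

### 4.1 A family of valid inequalities

Fix a set $A$ of *marked* nodes. An edge is *proper* if it is red and has exactly one marked end, or if it is blue and has no marked end. A perfect matching with only proper edges has exactly $|A|$ red edges. Therefore
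$$\sum_{e\text{ improper}}x_e\ge1 \tag{2}$$
is valid for $P_m(J)$ whenever $|A|\notin J$.

**Example 1.** In $G_2$, mark the left node $v_1$ and the right node $w_1$, so that the forbidden count is two. The blue matching $\{v_1w_1,v_2w_2\}$ satisfies (2) with equality. The parity version of (2) counts only edges whose number of marked ends has the wrong parity. It omits the blue edge $v_1w_1$ and so cuts off this matching. If $v_2w_2$ is made red, the parity inequality becomes tight, whereas (2) has slack one.

Until Theorem 8 we fix
$$s=31,\qquad\varepsilon=1/100,\qquad m=3st+3,$$
where $t\ge1$ is an integer. Let $\Sigma_t$ be the following matrix. Its rows are the sets $A$ with $st+2$ nodes on each side. Its columns are the perfect matchings $B$ with $2st+3=|A|-1$ red edges. Its entry at $(A,B)$ is the slack of (2), which is the number of improper edges of $B$ minus one.

### 4.2 Independent blocks

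A *block* is a node set with $3s$ nodes on each side. A *block marking* marks $s$ nodes on each side. A *block matching* is a perfect matching of the block with $2s$ red and $s$ blue edges. A marking and a matching are *compatible* if all edges of the matching are proper. Let $\mathcal C$ be the bipartite graph whose vertices are the block markings and block matchings and whose edges are the compatible pairs.

**Lemma 3.** *The graph $\mathcal C$ is connected.*

*Proof.* Every block matching is compatible with some marking: mark the left ends of $s$ red edges and the right ends of the other $s$.

Take a marking with marked nodes $v,w$ and unmarked nodes $v',w'$, where $v,v'$ are on the left and $w,w'$ are on the right. Choose the red edges $vw'$ and $v'w$. Match the other marked nodes to distinct unmarked nodes by red edges, and match the remaining nodes by blue edges. This matching is compatible with the given marking and with the marking obtained by the moves $v\to v'$ and $w\to w'$.

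Thus moving one mark on each side does not leave the component. Two such steps, $v\to v''\to v'$ on the left and $w\to w'\to w$ on the right, move a single left mark. The same works on the right, and single moves connect all markings. □

Call a function *flat* on a set if it is positive there and its maximum is at most $1+\varepsilon$ times its minimum.

Draw $t$ independent, uniformly random compatible pairs $(A_j,B_j)$. Let $Z_j$ be $A_j$ or $B_j$ according to an independent fair coin, and draw an independent uniform index $i\in\{1,\dots,t\}$. The subscript $-i$ denotes all positions other than $i$. Given $Z_j$, one of $A_j$ and $B_j$ is fixed. Hence $A_{-i}$ and $B_{-i}$ are independent given $Z_{-i}$.

**Lemma 4.** *There is a constant $\alpha>0$, independent of $t$, with the following property. Let $f(A_1,\dots,A_t)$ and $g(B_1,\dots,B_t)$ take values in $[0,1]$. For a block marking $A$ and a block matching $B$ placed in position $i$, put*
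$$\phi_i(A)=\mathbb E[f(A,A_{-i})\mid Z_{-i}],\qquad\psi_i(B)=\mathbb E[g(B,B_{-i})\mid Z_{-i}].$$
*Then*
$$\mathbb E\big[fg\cdot\mathbf 1\{\phi_i\text{ and }\psi_i\text{ are flat}\}\big]\ge(1-\varepsilon)\,\mathbb E[fg]-2^{-\alpha t}.$$

*Proof.* We first choose $\alpha$. For a probability distribution $\nu$ on the edges of $\mathcal C$, let $\nu_v$ be the total mass of the edges at the vertex $v$, and put
$$\Psi(\nu)=\frac12\sum_v\sum_{e\ni v}\nu(e)\log_2\frac{\nu(e)\deg(v)}{\nu_v},$$
where terms with $\nu(e)=0$ are zero. This function is continuous and nonnegative. It vanishes only if $\nu$ is constant on the edges at each vertex. By Lemma 3, it therefore vanishes only at the uniform distribution.

Choose $\eta>0$ with $(1+\eta)^{|E(\mathcal C)|}\le1+\varepsilon$. On the compact set of distributions with $\max\nu\ge(1+\eta)\min\nu$, the function $\Psi$ has a positive minimum $\Psi_0$. Set $\alpha=\varepsilon\Psi_0$.

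Let $\omega=\mathbb E[fg]$. We may assume $\omega>2^{-\alpha t}$, since otherwise there is nothing to prove. Let $\mathbb P$ be the law of all pairs and all $Z_j$, and let $\mathbb Q$ have density $fg/\omega$ with respect to $\mathbb P$. The relative entropy satisfies $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\log_2(1/\omega)<\alpha t$.

Under $\mathbb P$, the pairs are independent given $Z=(Z_1,\dots,Z_t)$. The chain rule, followed by superadditivity of relative entropy with respect to a product measure, gives
$$\sum_{j=1}^t\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathbb Q(A_j,B_j\mid Z)\,\big\|\,\mathbb P(A_j,B_j\mid Z_j)\big)<\alpha t. \tag{3}$$

Under $\mathbb Q$, given $Z_{-j}$, the pair $(A_j,B_j)$ has the distribution $\nu^j$ on the edges of $\mathcal C$ that is proportional to $\phi_j(A)\psi_j(B)$. The variable $Z_j$ is still a uniformly random end of this edge. Under $\mathbb P$, given $Z_j=v$, the pair is a uniform edge at $v$. The $j$th term of (3) is therefore $\mathbb E_{\mathbb Q}\Psi(\nu^j)$.

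By Markov's inequality, with probability at least $1-\varepsilon$ under $\mathbb Q$ and the choice of $i$, we have $\max\nu^i<(1+\eta)\min\nu^i$. In that event $\phi_i$ and $\psi_i$ are positive everywhere. Their values at two vertices with a common neighbor differ by a factor below $1+\eta$. Following paths in $\mathcal C$ shows that both functions are flat. Multiplying the probability by $\omega$ gives the claim. □

### 4.3 An inequality on a bounded number of nodes

A *zone* is a node set with $3s+3$ nodes on each side. A *zone marking* marks $s+2$ nodes on each side. A *zone matching* is a perfect matching of the zone with $2s+3$ red edges. A *configuration* is a pair consisting of a zone marking and a zone matching.

We use three kinds of improper edges:

- a *full* edge is red and has two marked ends;
- an *empty* edge is red and has no marked end;
- a *double* edge is blue and has two marked ends.

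Table 2 defines four types of configuration. Each is named after its slack, the number of improper edges minus one.

Table 2: Numbers of edges in the four types ($s=31$).

| Type | Full | Empty | Double | Red, left end marked only | Red, right end marked only | Proper blue |
|---|---|---|---|---|---|---|
| 0 | 1 | 0 | 0 | $s+1$ | $s+1$ | $s$ |
| 1 | 0 | 1 | 1 | $s+1$ | $s+1$ | $s-1$ |
| 2 | 2 | 1 | 0 | $s$ | $s$ | $s$ |
| 64 | 33 | 32 | 0 | 0 | 0 | $s$ |

The permutations of the zone that preserve its two sides act transitively on each type. Hence any distribution on one type that is invariant under these permutations is uniform. We write $\mathbb E_\tau$ for the average over type $\tau$.

A *core* consists of three disjoint red edges together with a marking of their six ends that makes two of them full and one empty. A configuration of type 2 contains exactly one core. A zone marking *agrees* with a core if it coincides with it on these six nodes. A zone matching *contains* a core if it contains its three red edges.

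**Lemma 5.** *Let $H$ and $H'$ be cores in one configuration of type 64.*

*(i) If they share no edge, or share only one full edge, then some configuration of type 0 has a marking that agrees with $H$ and a matching that contains $H'$.*

*(ii) If they share only their empty edge, then some configuration of type 1 has these properties.*

*Proof.* An edge of $H$ and an edge of $H'$ are equal or disjoint, because both belong to one matching. Take any configuration of the required type. Map the nodes of $H\cup H'$ injectively into it, preserving sides, as follows.

Send the common edge, if there is one, to the improper edge of the same kind. Send the other edges of $H'$ to distinct proper red edges. Send each remaining node of $H$ to an unused node that is marked if and only if the original node is. This is possible because each side has at least 33 marked and 33 unmarked nodes, and we use at most six per side.

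Extend the map to a permutation of the zone, and pull the configuration back along it. □

Let $\phi$ and $\psi$ be nonnegative functions on zone markings and zone matchings, respectively. Call a core *good* if $\phi$ is flat on the markings that agree with it and $\psi$ is flat on the matchings that contain it.

**Lemma 6.** *If $\phi(A)\psi(B)=0$ for every configuration $(A,B)$ of type 0, then*
$$\mathbb E_2\big[\phi\psi\cdot\mathbf 1\{\text{the core is good}\}\big]\le(1+\varepsilon)^4\Big(\mathbb E_1[\phi\psi]+\frac3{256}\,\mathbb E_{64}[\phi\psi]\Big).$$

*Proof.* Fix a configuration $(A^*,B^*)$ of type 64. Choose a uniformly random core $H$ in it. Then choose a uniformly random core $H'$ in it that shares only its empty edge with $H$. We first show that
$$\Pr[H\text{ is good}]\le\Pr[H\text{ and }H'\text{ are good}]+\frac3{256}. \tag{4}$$

Two good cores with different empty edges must share both full edges. Otherwise Lemma 5(i) gives a configuration of type 0 on which $\phi\psi$ is positive. There are two cases.

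*Two good cores have different empty edges.* They have the same full edges. Every other good core differs in its empty edge from at least one of the two, so it has these full edges as well. Thus $\Pr[H\text{ is good}]\le1/\binom{33}{2}<3/256$.

*All good cores, if any, have the same empty edge.* Let $\gamma$ be the fraction of pairs of full edges that form a good core with this edge, so that $\Pr[H\text{ is good}]=\gamma/32$. Two independent uniform pairs of full edges intersect with probability at most $4/33<1/8$. They are therefore disjoint and both good with probability at least $\gamma^2-1/8$. Conditioning on disjointness cannot lower this probability. Since $\gamma^2\ge\gamma-1/4$,
$$\Pr[H\text{ and }H'\text{ are good}]\ge\frac{\gamma^2-1/8}{32}\ge\frac\gamma{32}-\frac3{256}.$$
This proves (4).

Now let $(A^*,B^*)$ be uniform of type 64, and put $Y=\phi(A^*)\psi(B^*)$. Given $H$, draw a uniform configuration of type 2 with core $H$. Its unconditional law is invariant under permutations and hence uniform. If $H$ is good, its value of $\phi\psi$ is at most $(1+\varepsilon)^2Y$. Therefore
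$$\mathbb E_2\big[\phi\psi\cdot\mathbf 1\{\text{the core is good}\}\big]\le(1+\varepsilon)^2\,\mathbb E\big[Y\mathbf 1\{H\text{ is good}\}\big]. \tag{5}$$

Given $H$ and $H'$, draw a uniform configuration of type 1 whose marking agrees with $H$ and whose matching contains $H'$. One exists by Lemma 5(ii), and its unconditional law is again uniform. If both cores are good, its value of $\phi\psi$ is at least $Y/(1+\varepsilon)^2$. Therefore
$$\mathbb E\big[Y\mathbf 1\{H\text{ and }H'\text{ are good}\}\big]\le(1+\varepsilon)^2\,\mathbb E_1[\phi\psi]. \tag{6}$$
Multiply (4) by $Y$, average over $(A^*,B^*)$, and apply (5) and (6). □

The entries of type 1 are essential. Twice the number of empty edges is a sum of $m^2$ nonnegative rank-one matrices, and it equals the slack on types 0, 2 and 64. On type 1 it has the value two instead of one.

### 4.4 The lower bound

**Proposition 7.** *Every representation of $\Sigma_t$ as a sum of nonnegative rank-one matrices has at least $2^{\alpha t}/(7m)$ terms.*

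*Proof.* Write $\Sigma_t(A,B)=\sum_{h=1}^\rho\lambda_hf_h(A)g_h(B)$ with nonnegative factors, scaled so that $\max f_h=\max g_h=1$. Since the entries of $\Sigma_t$ are at most $m$, we may assume $0<\lambda_h\le m$.

*The experiment.* Partition the nodes uniformly at random into a set with three nodes per side and an ordered list of $t$ blocks. Place a uniformly random core on the first set. In the blocks, draw $(A_j,B_j,Z_j)$ and the index $i$ as in Section 4.2. The union of all markings is a row of $\Sigma_t$, and the union of all matchings is a column.

The core nodes and block $i$ form a zone. Let $T$ record $i$, the node set of this zone, the node sets of the other blocks, and $Z_{-i}$. It does not record where the core lies inside the zone. Given $T$, the configuration on the zone is uniform of type 2 by symmetry, and it is independent of the contents of the other blocks.

*One term.* Fix $h$ and drop it from the notation. For a zone marking $A$ and a zone matching $B$, define
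$$\phi_T(A)=\mathbb E[f(A\cup A_{-i})\mid T],\qquad\psi_T(B)=\mathbb E[g(B\cup B_{-i})\mid T].$$
Since $A_{-i}$ and $B_{-i}$ are independent given $T$,
$$\phi_T(A)\psi_T(B)=\mathbb E[f(A\cup A_{-i})\,g(B\cup B_{-i})\mid T]. \tag{7}$$
The other blocks contain only proper edges. A configuration of type $\tau$ therefore always extends to an entry of $\Sigma_t$ equal to $\tau$. In particular, $\phi_T\psi_T$ vanishes on type 0, so Lemma 6 applies for every $T$.

Put $\mu_\tau=\mathbb E_T\,\mathbb E_\tau[\phi_T\psi_T]$. By (7), the experiment has $\mathbb E[fg]=\mu_2$. Condition on the partition and the core, and apply Lemma 4 to $f$ and $g$ as functions of the blocks. Its functions $\phi_i$ and $\psi_i$ are the restrictions of $\phi_T$ and $\psi_T$ to the markings that agree with the core and the matchings that contain it. They are both flat exactly when the core is good. Averaging over the partition and the core, and then using Lemma 6, gives
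$$(1-\varepsilon)\mu_2-2^{-\alpha t}\le\mathbb E_T\,\mathbb E_2\big[\phi_T\psi_T\mathbf 1\{\text{the core is good}\}\big]\le(1+\varepsilon)^4\Big(\mu_1+\frac3{256}\mu_{64}\Big). \tag{8}$$

*All terms.* By (7), $\sum_h\lambda_h\mu_{\tau,h}=\tau$ for each type $\tau$. Multiplying (8) by $\lambda_h$ and summing yields
$$1.98-\rho m2^{-\alpha t}\le1.01^4\Big(1+\frac34\Big)<1.83.$$
Hence $\rho m2^{-\alpha t}>0.15>1/7$. □

Now let $m$ be arbitrary. The *depth* of $J\subseteq\{0,\dots,m\}$ is the maximum of $\min\{r+1,m-r\}$ over all $0\le r<m$ for which $J$ contains exactly one of $r$ and $r+1$. It is zero if there is no such $r$.

**Theorem 8.** *There are absolute constants $c_1>0$ and $D_1$ such that every nonempty set $J\subseteq\{0,\dots,m\}$ of depth $D$ satisfies*
$$\operatorname{xc}(P_m(J))\le3(m+1)^{2D}(2m^2+1)$$
*and, if $D\ge D_1$,*
$$\operatorname{xc}(P_m(J))\ge2^{c_1D}.$$

*Proof.* *Upper bound.* The perfect matching polytope of $G_m$ is described by equations and $2m^2$ nonnegativity constraints. Prescribing the color used at some left nodes defines a face. The set $J$ contains all or none of $D,\dots,m-D$.

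The matchings with a count in this interval are covered by prescribing red at $D$ left nodes and blue at $D$ others, which gives at most $(m+1)^{2D}$ faces. Those with an allowed count outside the interval are covered by prescribing every color, which gives at most $2(m+1)^D$ faces. Apply (F2).

*Lower bound.* Exchanging the colors if necessary, we may assume that $r\in J$ and $r+1\notin J$, where $r+1\ge D$ and $m-r\ge D$. Let $t=\lfloor(D-4)/(2s)\rfloor$. Then $2st+3\le r$ and $st\le m-r$.

Fix to one the edges of a matching with $r-2st-3$ red edges and $m-r-st$ blue edges. This defines a face, and the uncovered nodes span a copy of $G_{3st+3}$. On this copy, the face contains all perfect matchings with $2st+3$ red edges and none with $2st+4$. Thus $\Sigma_t$ is a matrix of slacks for the face. By (F1), (F3) and Proposition 7,
$$\operatorname{xc}(P_m(J))+1\ge\frac{2^{\alpha t}}{7(3st+3)}.$$
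Since $t=\Theta(D)$, the claim follows. □

## 5 Consequences for cardinality-indexed arc sets

### 5.1 The size of the indexed hull

**Theorem 9.** *There are absolute constants $c>0$ and $D_0$ with the following property. For all integers $D\ge D_0$ and $L>2D$, there is an arc of cardinality $L$, with at most $L+D^2$ commodities and capacity at most $L\,2^{O(D\log D)}$, such that:*

*(i) $\operatorname{xc}(\operatorname{conv}F)=O(L+D^3)$;*

*(ii) $\operatorname{xc}(\operatorname{conv}X_M)\ge2^{cD}$ for every set $M$ that contains some but not all of the levels $D,\dots,L-D$.*

*Proof.* Let $m=\lfloor D/2\rfloor$ and $p=L-2m$. Take a variable $x_e$ for every edge of $G_m$ and a variable $z_v$ for every left node. Consider the following system, with the rows in the order shown:
$$
\begin{aligned}
\sum_e x_e&=m,\\
\sum_{e\ni v}x_e&=1&&\text{for every node }v,\\
z_v+\sum_{e\ni v,\ e\text{ blue}}x_e&=1&&\text{for every left node }v.
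\end{aligned}\tag{9}
$$
The set of all edges, the stars of the left nodes and their blue parts form a laminar family. The stars of the right nodes form a second one. The incidence matrix of a union of two laminar families is totally unimodular (Schrijver, 2003, Theorem 41.11), and the variables $z_v$ add only unit columns.

We may therefore apply construction (1) with $N=2m^2+m$ and $R=3m+1$. The arc has $N+p\le L+D^2$ commodities and capacity below $(p+1)(N+1)^R$. Lemma 2 gives (i).

By the first row, a load contains at most $m$ edge commodities. It also contains at most $m$ commodities $z_v$ and at most $p$ unit commodities. A red perfect matching, together with all $z_v$ and all unit commodities, attains the three bounds. The cardinality is therefore $2m+p=L$.

The binary solutions of (9) are the perfect matchings of $G_m$, with $z_v=1$ exactly when $v$ is matched by a red edge. A matching with $r$ red edges, together with $j$ unit commodities, is a load of level $m+r+j$.

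For (ii), choose $\ell$ with $D\le\ell<L-D$ such that $M$ contains exactly one of $\ell$ and $\ell+1$. Put $j=\ell-m-\lfloor m/2\rfloor$. Then $0\le j\le p$, because $2m\le\ell\le L-2m$.

Impose (9), fix $j$ unit commodities to one, and fix the others to zero. By Lemma 2, this defines a face of $\operatorname{conv}X_M$. Its projection onto the edge variables is $P_m(J)$, where
$$J=\{r\in\{0,\dots,m\}:m+r+j\in M\}.$$
This set contains exactly one of $\lfloor m/2\rfloor$ and $\lfloor m/2\rfloor+1$, so its depth is at least $m/2$. Theorem 8 and (F1) give (ii). □

Taking $D=\lceil\delta L\rceil$ for fixed $0<\delta<1/2$ gives size $O(L^3)$ against $2^{\Omega(L)}$. Taking $D=\lceil L^{1/3}\rceil$ gives a compact hull of linear extension complexity, while deleting any one of all but $O(L^{1/3})$ levels requires size $2^{\Omega(L^{1/3})}$.

The exponent has the right order for these arcs. Fix $z$, the number of edge commodities and the number of unit commodities in each polytope $Q_i\times[0,1]^p$ of Lemma 2. The resulting pieces are integral, and each lies in one level. Hence $\operatorname{xc}(\operatorname{conv}X_M)\le2^DL^{O(1)}$ for every nonempty $M$.

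**Corollary 10.** *On the arc of Theorem 9, let $D\le\ell\le L-D$. Each of the following polytopes has extension complexity at least $2^{cD}$:*

*(i) $\operatorname{conv}(S)$ and its two faces $y_\ell=0$ and $y_\ell=1$;*

*(ii) the convex hull of the loads extended by the indicator of a set of levels that contains some but not all of $D,\dots,L-D$;*

*(iii) the integer hull of the arc under any grouping of its levels into ranges, with one indicator per range, unless a single range contains all of $D,\dots,L-D$.*

*Proof.* Under the map $x=\sum_jx_j$, the two faces in (i) project onto $\operatorname{conv}(X\setminus X_\ell)$ and $\operatorname{conv}X_\ell$. In (ii) and (iii), setting a suitable indicator to one gives a face that projects onto a polytope covered by Theorem 9(ii). Apply (F1). □

Part (iii) includes the level windows of Anjum et al. (their Section 6.1). The corollary is consistent with their projection theorem. The bound of the single-arc closure can still be reached cheaply, by imposing the formulation of Theorem 9(i) on the aggregated variables. The exponential cost arises when the description must also be exact in a level variable, for example after branching on it.

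### 5.2 Exact per-level separation

Anjum et al. separate over $\operatorname{conv}X_\ell$ with a pseudo-polynomial optimization oracle (their Section 4.4). The next result shows that a small formulation of the compact hull does not make this task polynomial, unless P = NP. It adapts the clique reduction for partially ordered knapsacks (Johnson and Niemi, 1983).

**Theorem 11.** *There is a family of arcs, with demands written in binary, for which an extended formulation of $\operatorname{conv}F$ can be constructed in polynomial time, while linear optimization and separation over $\operatorname{conv}X_\ell$ are NP-hard when $\ell$ is part of the input. The hardness of separation is under Turing reductions.*

*Proof.* Let $(V,E)$ be a graph, and let $1\le q\le|V|$. Start with the equations
$$a_v+z_e+w_{ve}=1\qquad(e\in E,\ v\in e)$$
in $N_0=|V|+3|E|$ variables. The matrix consists of the edge–node incidence matrix of a bipartite graph and unit columns, so it is totally unimodular.

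For each of these variables $\xi$, add a new variable $\bar\xi$ and the equation $\xi+\bar\xi=1$. For each $v\in V$, add a new variable $a'_v$ and the equation $\bar a_v+a'_v=1$. Every addition appends a unit row and then a unit column, which preserves total unimodularity. Apply construction (1) with $p=0$. Lemma 2 gives the formulation of $\operatorname{conv}F$.

The binary solutions of the system correspond to pairs consisting of a node set $U=\{v:a_v=0\}$ and a set $\{e:z_e=1\}$ of edges inside $U$. Such a solution has level $N_0+|V|-|U|$. For $\ell=N_0+|V|-q$, maximize
$$(|E|+1)\,d^\top x+\sum_ez_e$$
over $X_\ell$. Every maximizer fills the capacity and hence solves the system. The maximum equals $(|E|+1)u+\binom q2$ exactly when the graph has a clique on $q$ nodes.

Optimization is thus NP-hard. It reduces in polynomial time to separation (Grötschel et al., 1988), which is therefore NP-hard as well. □

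## 6 Conclusions and future research

Deleting level zero from an arc set costs one inequality, but deleting one middle level can raise the extension complexity from $O(L^3)$ to $2^{\Omega(L)}$. On the same arc, every indexing that distinguishes two middle levels has an exponential exact hull. The results of Anjum et al. therefore cannot be strengthened to a polynomial-size conversion from extended formulations of the compact hull to extended formulations of the indexed hull. The source of the bound is that a single disequation destroys the small formulation of the bipartite perfect matching polytope.

Our bounds concern exact linear descriptions. They use growing cardinality and superpolynomial capacity, both of which are necessary by Proposition 1. They make no prediction about the instances with small data tested by Anjum et al.

Three questions remain. First, is $\operatorname{xc}(\operatorname{conv}S)$ always at most a function of $L$ times a fixed polynomial in $n$ and $\operatorname{xc}(\operatorname{conv}F)$? By Theorem 9, such a function would have to grow at least exponentially. Second, the top level is a face of $\operatorname{conv}X$ and is never harder to describe; can level $L-1$ already be superpolynomially harder? Third, does deleting one level also force large semidefinite formulations?

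## References

G. Angulo, S. Ahmed, S. S. Dey, and V. Kaibel. Forbidden vertices. *Mathematics of Operations Research*, 40(2):350–360, 2015.

M. S. Anjum, J. Desai, and I. Murthy. A cardinality-indexed extended formulation with valid inequalities for unsplittable multicommodity network design. Manuscript.

arXiv:2612.35578. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, 2026.

D. Avis and H. R. Tiwary. On the extension complexity of combinatorial polytopes. *Mathematical Programming*, 153:95–115, 2015.

E. Balas. Disjunctive programming. *Annals of Discrete Mathematics*, 5:3–51, 1979.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4):702–732, 2004.

G. Braun and S. Pokutta. The matching polytope does not admit fully-polynomial size relaxation schemes. In *Proceedings of SODA*, 2015.

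M. Grötschel. Cardinality homogeneous set systems, cycles in matroids, and associated polytopes. In *The Sharpest Cut*. SIAM, 2004.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

X. Jia, O. Svensson, and W. Yuan. The exact bipartite matching polytope has exponential extension complexity. In *Proceedings of SODA*, 2023.

D. S. Johnson and K. A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. *Mathematics of Operations Research*, 8(1):1–14, 1983.

J. F. Maurras and R. Stephan. On the cardinality constrained matroid polytope. *Networks*, 57(3):240–246, 2011.

S. Pokutta and M. Van Vyve. A note on the extension complexity of the knapsack polytope. *Operations Research Letters*, 41:347–350, 2013.

R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106(2):385–390, 1992.

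T. Rothvoss. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6), Article 41, 2017.

A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466, 1991.
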